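# Normed Principal Component Analysis of an Arbitrary Data Stream: an Optimal Deterministic Process and the Memory Cost of an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several algorithms compute the principal components of a data stream in little memory when the metric is fixed beforehand. In normed principal component analysis (PCA), the metric depends on the variances, which are known only after the last observation. We determine what this costs, with no probabilistic assumption on the data.

First, a deterministic process of rank less than $\ell$ approximates the $p\times p$ correlation matrix within $p/\ell$ in spectral norm at every step. This is exactly the worst-case error of batch PCA truncated at the same rank. The two worst-case errors also coincide for a class of metrics including that of generalized canonical analysis.

Second, suppose that $r$ principal components leave a residual inertia of at least $\tau$. Finding in one pass $r$ components whose residual is within a factor $1+\varepsilon$ of the optimum takes, up to logarithmic factors,
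$$p\,\min\Big\{p,\ \frac r\varepsilon+\frac{r^2}{\varepsilon^2(r+\tau)}\Big\}$$
bits of memory. This holds for randomized algorithms, integer streams of polynomial length and magnitude, $2\le r\le cp$, $1\le\tau\le cp$ and $\varepsilon\le c$, where $c>0$ is an absolute constant.

**Keywords:** Correlation Matrix, Data Stream, Matrix Sketching, Online Standardization, Principal Component Analysis, Space Complexity.

## 1 Introduction

Variables measured in different units are usually standardized before a PCA. When the observations arrive one at a time and cannot be stored, an algorithm must decide what to forget before it knows the weight of each variable.

We write $x'$ for the transpose, $A\preceq B$ when $B-A$ is positive semidefinite, and $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ for the eigenvalues. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\langle A,B\rangle=\operatorname{tr}A'B$. The sign $\lesssim$ hides an absolute constant. All projectors are orthogonal.

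Let $z_1,z_2,\dots$ be arbitrary vectors of $\mathbb R^p$, with running means $\bar z_n$. Put $y_1=0$ and $y_n=\sqrt{1-1/n}\,(z_n-\bar z_{n-1})$. The classical identity
$$C_n:=\sum_{i\le n}(z_i-\bar z_n)(z_i-\bar z_n)'=\sum_{i\le n}y_iy_i'$$
disposes of the unknown mean. PCA with a metric $M$ diagonalizes $M^{1/2}C_nM^{1/2}$. Normed PCA takes $M=D_n^{-1}$, with $D_n=\operatorname{diag}C_n$, and so diagonalizes the correlation matrix $R_n$. Whenever $R_n$ is used, no variable is constant.

The residual inertia after $r$ components is $\rho=\sum_{i>r}\lambda_i(R_n)$. Call $\mathcal P(r,\varepsilon,\tau)$ the problem of returning, after one pass, a projector $\Pi$ of rank $r$ such that
$$\operatorname{tr}(I-\Pi)R_n\le(1+\varepsilon)\rho .$$
Success is required with probability $0.99$ on every stream, fixed in advance, for which $\rho\ge\tau$. Memory means what is kept between two observations.

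Monnez and Skiredj [1] study the process of Oja and Karhunen [2] when the mean and the metric are estimated online. Their PCA results are asymptotic and concern i.i.d. observations. The variants that they report as best keep a full $p\times p$ matrix.

For arbitrary streams and a known metric, Frequent Directions [3], [4] attains relative error $\varepsilon$ with $O(pr/\varepsilon)$ numbers, which is optimal up to the word length [5]. The sketches of [6] and [7] also take the metric as given. A random projection of the observations commutes with a rescaling of the variables, so [8] solves $\mathcal P$ with $O(pr/\varepsilon^2)$ numbers. To our knowledge, this was the best general bound for normed PCA below $p^2$, and no lower bound separated the problem from that with a known metric.

This article contains two results.

- For the worst-case spectral error, an unknown metric costs nothing, not even a constant factor (Section 2). For normed PCA we also give a fast version, which loses a factor 4 and an arbitrarily small additive term. Inserting the current variances into Frequent Directions, by contrast, can lose the first principal axis entirely.
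- For the relative error, the memory needed is, up to logarithmic factors and in the range stated in the abstract,
$$\mathcal M=p\,\min\Big\{p,\ \frac r\varepsilon+\frac{r^2}{\varepsilon^2(r+\tau)}\Big\}$$
(Section 3). Below the cap $p^2$ there are three cases.

| Guaranteed residual inertia | Memory | Ratio to a known metric |
|---|---|---|
| $\tau\le r$ | $pr/\varepsilon^2$ | $1/\varepsilon$ |
| $r\le\tau\le r/\varepsilon$ | $pr^2/(\varepsilon^2\tau)$ | $r/(\varepsilon\tau)$ |
| $\tau\ge r/\varepsilon$ | $pr/\varepsilon$ | $1$ |

Several ingredients are borrowed. Lowering the rank by subtracting a positive matrix is the idea of [3]. For diagonal metrics, Lemma 2 is a relative of the radial isotropic position of Forster [9] and of Tyler's fixed point [10]. The upper bound of Section 3 combines multilevel Monte Carlo [12], uniform column sampling as in [13], and a decomposition of the excess inertia as in [14]. The lower bound uses a sampling inequality of the kind proved in [15]. The exponent $\varepsilon^{-2}$ was known for the different problem of storing all inner products of a family of unit vectors [16].

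## 2 A deterministic process for an unknown metric

### 2.1 General case

Fix $1\le\ell\le p$. Let the metric be $M_n=\Phi(C_n)^{-1}$, where $\Phi$ maps the cone of positive semidefinite matrices into itself. We assume:

(H1a) $\Phi$ is continuous and $\Phi(tA)=t\Phi(A)$ for $t\ge0$.

(H1b) $\Phi(A+B)\succeq\Phi(A)+\Phi(B)$.

(H1c) $\Phi(I)\succ0$, and $\gamma_\ell:=\sup_{C\succ0}\lambda_\ell(\Phi(C)^{-1}C)$ is finite.

By H1b, $\Phi$ is increasing, so $\Phi(C)\succ0$ whenever $C\succ0$. Normed PCA corresponds to $\Phi=\operatorname{diag}$. Generalized canonical analysis corresponds to keeping the diagonal blocks of a partition of the variables. When $\Phi$ is linear, $\Phi(C_n)$ can be updated recursively.

Call $E$ *admissible* if $0\preceq E\preceq\gamma_\ell\Phi(E)$. Such a matrix is small in the metric that it defines itself.

Set $S_0=0$. At step $n$, form $S=S_{n-1}+y_ny_n'$.

- If $\operatorname{rank}S<\ell$, set $S_n=S$.
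- Otherwise choose an admissible $E\ne0$ whose range lies in that of $S$. Set $S_n=S-tE$, with $t$ the largest number for which this matrix is positive semidefinite.

The process can be stored as a $p\times(\ell-1)$ factor. For $\Phi(C)=(\operatorname{tr}C/p)I$, the projector on the range of $S$ is admissible, and one recovers Frequent Directions.

**Theorem 1.** *Assume H1a,b,c.*

*1) The process is well defined. For every stream and every $n$, $\operatorname{rank}S_n<\ell$, and $E_n=C_n-S_n$ satisfies*
$$0\preceq E_n\preceq\gamma_\ell\Phi(E_n)\preceq\gamma_\ell\Phi(C_n).$$
*Hence $\|M_n^{1/2}(C_n-S_n)M_n^{1/2}\|\le\gamma_\ell$ whenever $M_n$ exists.*

*2) No method returning a matrix of rank less than $\ell$ has a smaller worst-case error, even with access to all the data.*

*3) If $\Phi$ keeps the diagonal blocks of a partition, then $\gamma_\ell\le p/\ell$. For $\Phi=\operatorname{diag}$, $\gamma_\ell=p/\ell$.*

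The proof rests on the following lemma.

**Lemma 2.** *Under H1a,b,c, every subspace $V$ of dimension $\ell$ contains the range of a nonzero admissible matrix.*

**Proof.** Let the columns of $U$ be a basis of $V$. For $Q\succ0$, put $\Sigma(Q)=U(U'Q^{-1}U)^{-1}U'$. Then $Q^{-1/2}\Sigma(Q)Q^{-1/2}$ is a projector of rank $\ell$.

The set $\mathcal K$ of positive semidefinite matrices of trace 1 with range in $V$ is compact and convex. For $\delta>0$, the map
$$E\longmapsto \Sigma(\Phi(E+\delta I))\big/\operatorname{tr}\Sigma(\Phi(E+\delta I))$$
sends $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $E_\delta=a\Sigma(Q)$, where $a>0$ and $Q=\Phi(E_\delta+\delta I)$. Thus $E_\delta\preceq aQ$, and
$$a=\lambda_\ell(Q^{-1}E_\delta)\le\lambda_\ell\big(Q^{-1}(E_\delta+\delta I)\big)\le\gamma_\ell .$$
By continuity of $\Phi$, any limit point of $E_\delta$ as $\delta\to0$ is admissible. It belongs to $\mathcal K$. ■

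**Proof of Theorem 1**

*Part 1.* By induction, $S$ has rank at most $\ell$. If its rank is $\ell$, Lemma 2 provides $E$, and the maximality of $t$ makes $S-tE$ singular on the range of $S$. So $\operatorname{rank}S_n<\ell$.

By H1a,b, the admissible matrices form a convex cone. The sum $E_n$ of all the subtracted matrices is therefore admissible. Since $E_n\preceq C_n$, we also have $\Phi(E_n)\preceq\Phi(C_n)$.

*Part 2.* Every $C\succ0$ is the matrix $C_n$ of some stream. By the Eckart–Young theorem, an approximation of rank less than $\ell$ has error at least $\lambda_\ell(\Phi(C)^{-1}C)$ on that stream.

*Part 3.* For a partition, $\operatorname{tr}\Phi(C)^{-1}C=p$, so $\gamma_\ell\le p/\ell$. By the Schur–Horn theorem there is a projector $P$ of rank $\ell$ with constant diagonal $\ell/p$. For $\Phi=\operatorname{diag}$, the matrices $P+\delta I$ give equality as $\delta\to0$. ■

### 2.2 Diagonal case: a fast process

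Theorem 1 says nothing about computing time. For $\Phi=\operatorname{diag}$, the fixed point can be replaced by a short monotone iteration.

For $S=LL'$ and a diagonal matrix $W\succ0$, put $S_W=W^{-1/2}SW^{-1/2}$. The parallel sum [11] is
$$S:W=W^{1/2}S_W(I+S_W)^{-1}W^{1/2}=L(I+L'W^{-1}L)^{-1}L'.$$
It satisfies $x'(S:W)x=\min_u\{(x-u)'S(x-u)+u'Wu\}$. It is therefore increasing and concave in $W$, and $S:W\preceq S$.

Fix $0<\eta\le1$ and put $\kappa=2p/\ell$. Append each $y_n$ as a column of $L$. When $L$ reaches $2\ell$ columns for the $t$-th time, ignore its zero rows and proceed as follows.

a) Let $K$ be the least integer with $2^K-1\ge2\kappa t^2/\eta$.

b) Compute $W_0=\kappa\operatorname{diag}S$ and $W_{k+1}=\kappa\operatorname{diag}(S:W_k)$, then
$$W=\frac1{2^K-1}\sum_{k=0}^{K-1}2^kW_k .$$

c) Replace $S$ by $W^{1/2}(S_W-I)_+W^{1/2}$, stored as a factor of full column rank. The subscript denotes the positive part.

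**Theorem 3.** *For every stream and every $n$, the matrix $S_n$ of this process and $E_n=C_n-S_n$ satisfy*
$$0\preceq E_n\preceq\frac{4p}\ell\operatorname{diag}E_n+\eta D_n .$$
*The process uses $O(p\ell)$ numbers. It performs on average $O(p\ell\log(2np/\eta))$ arithmetic operations per observation, and at most one singular value decomposition of a $p\times2\ell$ matrix per $\ell$ observations.*

**Proof**

*Part 1: the rank falls below $\ell$.* Write $T(W)=\kappa\operatorname{diag}(S:W)$. All the $W_k$ are positive definite. Since $W_1\preceq W_0$ and $T$ is increasing, the sequence $(W_k)$ decreases. In particular $W\succeq W_{K-1}$.

The eigenvalues $\sigma_i$ of $S_W$ decrease when $W$ increases. Hence
$$\sum_i\frac{\sigma_i}{1+\sigma_i}\le\operatorname{tr}W_{K-1}^{-1}(S:W_{K-1})=\frac1\kappa\operatorname{tr}W_{K-1}^{-1}W_K\le\frac\ell2 .$$
So fewer than $\ell$ of the $\sigma_i$ exceed 1, and two reductions are separated by at least $\ell$ observations. Each evaluation of $T$ costs $O(p\ell^2)$ operations, which gives the stated time.

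*Part 2: the subtracted matrix.* By concavity,
$$T(W)\succeq\frac1{2^K-1}\sum_{k=0}^{K-1}2^kW_{k+1}\succeq\frac12\Big(W-\frac{W_0}{2^K-1}\Big).$$
Step c) subtracts $E=W^{1/2}\min(S_W,I)W^{1/2}$. Since $\sigma/(1+\sigma)\le\min(\sigma,1)\le1$, we have $S:W\preceq E\preceq W$. Therefore
$$E\preceq W\preceq2\kappa\operatorname{diag}E+\frac{\eta}{2t^2}\operatorname{diag}S .$$
Sum over the reductions made up to step $n$, using $\operatorname{diag}S\preceq D_n$. ■

### 2.3 Application to normed PCA

Let $\hat R=D_n^{-1/2}S_nD_n^{-1/2}$ and $\psi=\max_j(1-\hat R_{jj})\le1$. Put $\delta=\psi p/\ell$ for the process of Section 2.1 with $\Phi=\operatorname{diag}$, and $\delta=4\psi p/\ell+\eta$ for the fast process. The number $\delta$ can be computed online. Let $\Pi_*$ and $\hat\Pi$ project on the first $r$ eigenvectors of $R_n$ and $\hat R$.

**Corollary 4.** *For every stream, $0\le\lambda_i(R_n)-\lambda_i(\hat R)\le\delta$ for all $i$, and for $r<p$,*
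$$\operatorname{tr}(I-\hat\Pi)R_n\le\rho+r\delta,\qquad \big(\lambda_r(R_n)-\lambda_{r+1}(R_n)\big)\,\|\hat\Pi-\Pi_*\|\le\delta .$$

**Proof.** Theorems 1 and 3 give $0\preceq R_n-\hat R\preceq\delta I$, hence the first claim. Next,
$$\operatorname{tr}\hat\Pi R_n\ge\operatorname{tr}\hat\Pi\hat R\ge\operatorname{tr}\Pi_*\hat R\ge\operatorname{tr}\Pi_*R_n-r\delta .$$
The last claim is the Davis–Kahan theorem, since $\lambda_{r+1}(\hat R)\le\lambda_{r+1}(R_n)$. ■

In particular, when $\tau$ is a fixed fraction of $p$, the problem $\mathcal P$ is solved deterministically with $O(pr/\varepsilon)$ numbers.

**Remark 5.** A more obvious rule is Frequent Directions with the current variances: when the rank reaches $\ell$, lower all nonzero eigenvalues of $D_n^{-1}S$ by the smallest of them. For $\ell\ge2$, its error can reach $p-\ell+1$.

To see this, let $v$ be the indicator vector of the last $p-\ell+1$ variables. Feed $y=v$, and afterwards only multiples of the basis vectors $e_1,\dots,e_{\ell-1}$. The standardized sketch has eigenvalues $s_v\le p$ and $s_1,\dots,s_{\ell-1}\le1$ in these directions.

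As long as $s_v>0$, some $s_j$ is zero. Feed a nonzero multiple of $e_j$ that at least doubles $(D_n)_{jj}$, which raises $s_j$ by at least $1/2$. A reduction by $\sigma$ lowers $\sum_js_j$ by $(\ell-1)\sigma$ and $s_v$ by $\sigma$. So $s_v$ vanishes within $2\ell(p+1)$ steps, while $R_nv=(p-\ell+1)v$. ■

## 3 Memory needed for a normed PCA with relative error

Write $R=R_n$ and $\lambda_i=\lambda_i(R)$. Let $B$ be the $n\times p$ matrix with rows $y_i'D_n^{-1/2}$. Its columns have norm 1, and $B'B=R$.

### 3.1 Upper bound

A *sketch of size $b$* is a $b\times n$ matrix $G$ with independent $N(0,1/b)$ entries. Any prescribed columns of $GB$ can be computed in one pass: accumulate the corresponding columns of $\sum_ig_iy_i'$, discard each column $g_i$ of $G$ after use, and rescale at the end.

The algorithm keeps longer and longer sketches of fewer and fewer variables. Let $K_0$ be a large absolute constant, and put
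$$h=1+\log_2\frac1\varepsilon,\qquad \ell=\Big\lceil K_0h^2\Big(\frac r\varepsilon+\frac{r^2\log(2p)}{\varepsilon^2\tau}\Big)\Big\rceil .$$
Let $q\ge0$ be the least integer with $2^q\ell\ge K_0r/\varepsilon^2$. Then $q\le h$.

Before the stream begins, draw sets $\{1,\dots,p\}=J_0\supset J_1\supset\dots\supset J_q$, each index surviving each stage independently with probability $1/2$. Store:

- the columns $J_i$ of $G_iB$, for $0\le i\le q$, where $G_i$ is a sketch of size $2^i\ell$;
- a pilot matrix $\tilde B=\tilde GB$, with columns $\tilde b_j$, where $\tilde G$ is a sketch of size $\ell$.

The sketches are independent of one another and of the sets.

At the end, let $\tilde\rho=\sum_{i>r}\lambda_i(\tilde B'\tilde B)$ and $\omega=\tilde\rho/\ell+\log(2p)$. For $1\le i\le q$, put
$$\Gamma_i=\sum_{j\in J_i}\tilde b_j\tilde b_j',\qquad \Theta_i=\operatorname{diag}(\mathbf 1_{J_i})\,\tilde B'(\Gamma_i+\omega I)^{-1}\tilde B .$$
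These are the coefficients of the ridge regression of all the variables on those of $J_i$. Put $B_0=B$, $B_i=B\Theta_i$ and $B_{q+1}=0$. The stored columns determine $G_iB_i$ and $G_iB_{i+1}$. Return the projector $\hat\Pi$ on the first $r$ eigenvectors of
$$\hat R=\sum_{i=0}^q\big(B_i'G_i'G_iB_i-B_{i+1}'G_i'G_iB_{i+1}\big).$$

**Theorem 6.** *For $1\le r<p$, $0<\varepsilon\le1$ and $\tau>0$, the problem $\mathcal P(r,\varepsilon,\tau)$ can be solved by storing*
$$O\Big(p\min\Big\{p,\ \frac r{\varepsilon^2},\ h^3\Big(\frac r\varepsilon+\frac{r^2\log(2p)}{\varepsilon^2\tau}\Big)\Big\}\Big)$$
*real numbers. This is $O(\mathcal M\log^4(2p))$.*

Two known results are used in the proof.

**Lemma 7** ([17], [8])**.** *Let $G$ be a sketch of size $b$ and $\Delta=G'G-I$. Let $A$ and $N$ be fixed matrices with $n$ rows.*

*a) If $\|A\|\le\alpha$, $\|N\|\le\beta$ and $u=(\|A\|_F^2/\alpha^2+\|N\|_F^2/\beta^2)/b$, then $\mathbb E\|A'\Delta N\|\lesssim\alpha\beta(\sqrt u+u)$.*

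*b) If $b\ge r$, there is a random variable $\xi\ge0$ with $\mathbb E\xi\lesssim\sqrt{r/b}$ such that, for every projector $\Pi$ of rank $r$,*
$$|\operatorname{tr}(I-\Pi)A'\Delta A|\le\xi\,\|A(I-\Pi)\|_F^2 .$$

**Proof.** By [17], $\mathbb E\|H'\Delta H\|\lesssim\|H\|\|H\|_F/\sqrt b+\|H\|_F^2/b$ for every $H$. Taking $H=(A/\alpha,\,N/\beta)$ gives a).

For b), let $U$ contain the first $r$ left singular vectors of $A$, and let $T=A-UU'A$. With $x=\|A(I-\Pi)\|_F\ge\|T\|_F$, the left side is at most
$$x^2\|U'\Delta U\|+2x\|U'\Delta T\|_F+|\operatorname{tr}T'\Delta T|+\sqrt r\,\|T'\Delta T\|_F .$$
Apply a) to the first term. The random factors in the other three have second moments at most $2r\|T\|_F^2/b$, $2\|T\|_F^4/b$ and $2\|T\|_F^4/b$. ■

**Lemma 8** ([18])**.** *If $X_j$ are independent $\ell\times\ell$ matrices with $0\preceq X_j\preceq wI$, then $\sum X_j\succeq\frac12\sum\mathbb EX_j-wtI$ with probability at least $1-\ell e^{-t}$.*

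This follows from Markov's inequality and the bound $\mathbb E\operatorname{tr}\exp\big(w^{-1}\sum_j((1-e^{-1})\mathbb EX_j-X_j)\big)\le\ell$ given by the matrix Chernoff method.

**Proof of Theorem 6**

The first term of the minimum is obtained by storing $C_n$. The second is obtained from a single sketch of size $\lceil K_0r/\varepsilon^2\rceil$. This is the case $q=0$, for which Part 4 below suffices.

For the third term we may thus assume $q\ge1$ and $\ell\le p$. The sketches have $(q+2)p\ell$ entries in expectation. By Markov's inequality, we may abort whenever the sets $J_i$ call for a thousand times more.

Hidden constants below do not depend on $K_0$. An event is called *likely* if it fails with probability at most $10^{-3}$. Fewer than ten such events are used. Put $\zeta=\varepsilon/(h\sqrt{K_0})$.

*Part 1: the residuals $N_i=B-B_i$.*

By Lemma 7b), it is likely that $\|\tilde B(I-\Pi)\|_F^2$ is within a factor 2 of $\|B(I-\Pi)\|_F^2$ for all $\Pi$ of rank $r$. Then $\rho/2\le\tilde\rho\le2\rho$. The definition of $\ell$, together with $\rho\ge\tau$ and $2^q\ell\le2K_0r/\varepsilon^2$, gives
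$$\frac\rho\ell\lesssim\omega,\qquad\frac\omega\ell\lesssim\frac{\zeta^2\rho}{r^2},\qquad\frac r\ell\le\frac{\zeta^2}\varepsilon,\qquad r2^q\omega\lesssim\rho .\tag{1}$$

Let $\nu=K_1\rho/\ell$, where $K_1\le K_0$ is a large absolute constant. The matrix $A=B(R+\nu I)^{-1/2}$ satisfies $\|A\|\le1$ and $\|A\|_F^2\le r+\ell/K_1$. By Lemma 7a), it is likely that $\|A'(\tilde G'\tilde G-I)A\|\le1/2$. Then
$$R\preceq2\tilde B'\tilde B+\nu I,\qquad\nu\lesssim\omega .\tag{2}$$

Since the columns of $B$ have norm 1, chi-square tails make it likely that $w:=\max_j\|\tilde b_j\|^2\lesssim1+\log(2p)/\ell$. Given $\tilde B$, apply Lemma 8 to each $\Gamma_i$ with $t=\log(10^3q\ell)$. As $q\le\ell\le p$, we have $wt\lesssim\log(2p)\le\omega$. So it is likely that, for all $i$ and an absolute constant $K$,
$$2^{-i}\tilde B\tilde B'+\omega I\preceq K(\Gamma_i+\omega I).\tag{3}$$

A direct computation gives
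$$\Omega_i:=(I-\Theta_i)'\tilde B'\tilde B(I-\Theta_i)+\omega\Theta_i'\Theta_i=\omega\tilde B'(\Gamma_i+\omega I)^{-1}\tilde B .$$
By (3), $\lambda_j(\Omega_i)\le K\min\{2^i\omega,\lambda_j(\tilde B'\tilde B)\}$. Hence $\|\Omega_i\|\lesssim2^i\omega$ and $\operatorname{tr}\Omega_i\lesssim r2^i\omega+\tilde\rho\lesssim\rho$.

By (2), $\|N_i\|^2=\|B(I-\Theta_i)\|^2\lesssim\|\Omega_i\|+\omega$. For the Frobenius norm, write $N_i=B(I-\Pi_*)+B(\Pi_*-\Theta_i)$. The first term has squared norm $\rho$. By (2) again,
$$\|B(\Pi_*-\Theta_i)\|_F^2\lesssim\|\tilde B(I-\Pi_*)\|_F^2+\|\tilde B(I-\Theta_i)\|_F^2+\omega r+\omega\|\Theta_i\|_F^2\lesssim\rho .$$
Thus, for $0\le i\le q$,
$$\|N_i\|^2\lesssim2^i\omega,\qquad\|N_i\|_F^2\lesssim\rho .\tag{4}$$
From now on we condition on $\tilde G$ and the sets $J_i$.

*Part 2: a deterministic inequality.*

For a projector $\Pi$ of rank $r$, put
$$X=\Pi-\Pi_*,\qquad e=\operatorname{tr}(I-\Pi)R-\rho,\qquad\Lambda=e+2\varepsilon\rho .$$
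Then $\operatorname{rank}X\le2r$, $\|X\|_F^2\le2r$ and $\rho+e\le\Lambda/\varepsilon$.

In an eigenbasis of $R$, the entry $(X^2)_{jj}$ equals $1-\Pi_{jj}$ for $j\le r$ and $\Pi_{jj}$ for $j>r$. These two groups have the same sum. It follows that $e=\operatorname{tr}X^2|R-\lambda_{r+1}I|$ and that $\lambda_{r+1}\|X\|_F^2\le2(\rho+e)$.

Let $\mu=\max(\lambda_{r+1},\varepsilon\rho/r)$ and $d=r+2\rho/\mu\le3r/\varepsilon$. Then $\mu\|X\|_F^2\le2(\rho+e)$, and
$$\operatorname{tr}X^2|R-\mu I|\le\Lambda,\qquad\mu d\,\|X\|_F^2\le6r(\rho+e).\tag{5}$$

Let $P$ be the spectral projector of $R$ for $[\mu/2,\infty)$. Its rank is at most $d$, and (5) gives $\mu\|(I-P)X\|_F^2\le2\Lambda$. Define $f$ by $f(\mu)=0$ and
$$\sqrt x=\sqrt\mu\,\mathbf 1_{x\ge\mu/2}+f(x)\,|x-\mu|^{1/2}.$$
Then $f(x)^2\le\min(1,2x/\mu)$, so $F=f(R)$ satisfies $\|F\|\le1$ and $\|F\|_F^2\le d$.

Write $B=UR^{1/2}$ with $\|U\|\le1$. For any $n\times p$ matrix $Z$,
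$$\operatorname{tr}XB'Z=\operatorname{tr}\big(X|R-\mu I|^{1/2}FU'Z\big)+\sqrt\mu\operatorname{tr}\big((I-P)XPU'Z\big)+\sqrt\mu\operatorname{tr}\big(XPU'ZP\big).$$
If $A$ has rank at most $2r$, then $|\operatorname{tr}AH|\le\sqrt{2r}\,\|A\|_F\|H\|$. With (5), this yields
$$|\operatorname{tr}XB'Z|\lesssim\sqrt{r\Lambda}\,\big(\|FU'Z\|+\|PU'Z\|\big)+r\sqrt{(\rho+e)/d}\ \|PU'ZP\|.\tag{6}$$
The matrices $F$, $P$ and $U$ do not depend on $\Pi$.

*Part 3: the levels $i<q$.*

With $\Delta_i=G_i'G_i-I$,
$$\hat R-R=\sum_{i<q}\big(B_i'\Delta_iB_i-B_{i+1}'\Delta_iB_{i+1}\big)+B_q'\Delta_qB_q .$$
Substitute $B_i=B-N_i$ in the $i$-th bracket. The term $B'\Delta_iB$ cancels. The remaining terms are $\pm B'\Delta_iN$, their transposes, and $\pm N'\Delta_iN$, with $N=N_i$ or $N_{i+1}$.

Let $Z=\Delta_iN$ and $b=2^i\ell$. By (4), $\|N\|\le\beta$ with $\beta^2$ a constant multiple of $2^i\omega$. By (1), $\beta^2/b\lesssim\zeta^2\rho/r^2$. We have $u\lesssim1$ in each of the following uses of Lemma 7a):
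$$\mathbb E\big(\|FU'Z\|+\|PU'Z\|\big)\lesssim\sqrt{\frac{d\beta^2+\rho}b}\lesssim\zeta\sqrt{\frac\rho{\varepsilon r}},$$
$$\mathbb E\|PU'ZP\|\lesssim\beta\sqrt{\frac db}\lesssim\frac{\zeta\sqrt{d\rho}}r,\qquad\mathbb E\|N'\Delta_iN\|\lesssim\beta\sqrt{\frac\rho b}\lesssim\frac{\zeta\rho}r .$$

Combine these bounds with (6), with $|\operatorname{tr}XN'\Delta_iN|\le2r\|N'\Delta_iN\|$, and with $\rho\le\rho+e\le\Lambda/\varepsilon$. The contribution of level $i$ to $|\operatorname{tr}X(\hat R-R)|$ is at most
$$\xi_i\,\frac{\zeta\Lambda}\varepsilon=\frac{\xi_i\Lambda}{h\sqrt{K_0}},$$
where $\xi_i\ge0$ does not depend on $\Pi$ and $\mathbb E\xi_i\lesssim1$.

*Part 4: the last level and conclusion.*

By (4), or trivially if $q=0$, we have $\|B_q(I-\Pi)\|_F^2\lesssim\rho+e$. Apply Lemma 7b) to $B_q$, for $\Pi$ and for $\Pi_*$. Since $G_q$ has size at least $K_0r/\varepsilon^2$,
$$|\operatorname{tr}XB_q'\Delta_qB_q|\le\xi_q\Lambda/\sqrt{K_0},\qquad\mathbb E\xi_q\lesssim1 .$$
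As $q\le h$, Markov's inequality makes it likely, for $K_0$ large, that $|\operatorname{tr}X(\hat R-R)|\le\Lambda/3$ for every $\Pi$.

For $\Pi=\hat\Pi$ we have $\operatorname{tr}X\hat R\ge0$, so
$$e=-\operatorname{tr}XR\le\operatorname{tr}X(\hat R-R)\le(e+2\varepsilon\rho)/3 .\tag{7}$$
Hence $e\le\varepsilon\rho$.

For the last assertion of the theorem, use the first term of the minimum if $\mathcal M=p^2$. Otherwise $\varepsilon>1/p$, so $h\lesssim\log(2p)$. Use the second term if $\tau\le r$, and the third if $\tau>r$. ■

**Remark 9.** Suppose that $\tau\ge1$, that the entries of the data are integers, and that their absolute values and $n$ are at most $H$. Then $O(\log(Hp))$ bits per stored number suffice.

Sums of the data and of their products are stored exactly. When sketches are used, we may assume $\varepsilon\ge1/p$. Round their entries to multiples of $(Hp)^{-K}$ after each update, so that each total error is at most $n(Hp)^{-K}$.

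It is likely that all entries remain below a fixed power of $Hp$. Since $D_n\succeq I/2$ and $\omega\ge1$, the matrix $\hat R$ is a Lipschitz function of the entries on this range, with a constant polynomial in $Hp$. For $K$ large, it moves by at most $\varepsilon/(3r)$ in norm. Then (7) gives $e\le2\varepsilon\rho$, and it suffices to start from $\varepsilon/2$. ■

### 3.2 Lower bound

An algorithm with $s$ bits of memory has at most $2^s$ states between two observations. Its computations and its access to random bits are unrestricted.

**Theorem 10.** *There is an absolute constant $c>0$ such that, if $2\le r\le cp$, $0\le\tau\le cp$ and $0<\varepsilon\le c$, every algorithm for $\mathcal P(r,\varepsilon,\tau)$ uses $s\ge c\mathcal M$ bits. This holds even for streams of $2p+2$ observations with integer entries bounded by a fixed power of $p$.*

We first state two lemmas.

**Lemma 11.** *Let $Y$ be an array of independent standard Gaussian variables, or of independent uniform signs. Let $\bar Y$ be its conditional expectation given a variable with at most $2^s$ values. Then $\mathbb E\|\bar Y\|_F^2\le2s$.*

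**Proof.** On a value of probability $\pi$, let $m$ be the conditional mean. Jensen's inequality gives
$$e^{\|m\|_F^2}\le\pi^{-1}\mathbb Ee^{\langle m,Y\rangle}\le\pi^{-1}e^{\|m\|_F^2/2}.$$
Thus $\|m\|_F^2\le2\log(1/\pi)$. Average over the values. ■

Let $|A|_\square$ be the maximum of $x'Ay$ over vectors of signs $x,y$. When $m$ divides $b$, a *stratified sample* consists of one independent uniform index from each of $m$ fixed equal parts of $\{1,\dots,b\}$.

**Lemma 12.** *If $A$ is a $b\times b$ matrix and $I,J$ are independent stratified samples, then*
$$\mathbb E|A_{IJ}|_\square\le\frac{m^2}b\|A\|+\frac{4m^{3/2}}b\|A\|_F .$$

**Proof.** Let $H$ have $b$ rows $H_i$ and $v$ columns. Then $|H_{I\cdot}|_\square=\max_y\sum_{i\in I}|H_iy|$. Symmetrization with signs $\epsilon_i$ and the contraction principle [19] give
$$\mathbb E|H_{I\cdot}|_\square\le\frac mb|H|_\square+2\,\mathbb E\Big\|\sum_{i\in I}\epsilon_iH_i\Big\|_1\le\frac mb|H|_\square+2\sqrt{\frac{vm}b}\,\|H\|_F .$$
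Apply this to $H=A_{\cdot J}$, and then to $H=A'$ with the sample $J$. Conclude with $\mathbb E\|A_{\cdot J}\|_F\le\sqrt{m/b}\,\|A\|_F$ and $|A|_\square\le b\|A\|$. ■

**Proof of Theorem 10**

Put $k=r-1$. The constant $c$ is chosen last, so that $p$ is large. We may assume $\varepsilon\ge1/p$, since $\mathcal M=p^2$ already at $\varepsilon=1/p$.

*Part 1: two observations select a set of variables.*

Let $\Gamma$ be a correlation matrix depending on a random array $Y$. Let $(U,O)$ be a random partition of the variables, independent of $Y$.

Round the rows of $p^{10}\Gamma^{1/2}$ to integers, and feed each of them together with its opposite. Then feed $p^{20}\mathbf 1_O$ and its opposite. The stream has mean zero. Each entry of its correlation matrix is within $O(p^{-9})$ of the corresponding entry of the block diagonal matrix
$$R^\circ=\Gamma_{UU}\oplus\mathbf 1_O\mathbf 1_O' .$$

Suppose that
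$$\|\Gamma_{UU}\|\le|O|,\qquad\sum_{i>k}\lambda_i(\Gamma_{UU})\ge\tau+1 .\tag{8}$$
Then $\rho\ge\tau$, and the residual inertia of $R^\circ$ is at most $|U|$.

Inside the range of the output $\Pi$, choose a subspace of dimension $k$ orthogonal to $\mathbf 1_O$, and let $Q$ be its projector. We have $\operatorname{tr}(\Pi-Q)R^\circ\le|O|$. Hence, if the algorithm succeeds,
$$\operatorname{tr}Q_{UU}\Gamma_{UU}\ge\sum_{i\le k}\lambda_i(\Gamma_{UU})-2\varepsilon|U| ,\tag{9}$$
where the factor 2 absorbs the difference between $R$ and $R^\circ$.

Let $\bar Y$ be the conditional expectation of $Y$ given the random bits and the state after $2p$ observations. Lemma 11, applied for each value of the random bits, gives $\mathbb E\|\bar Y\|_F^2\le2s$. The matrix $Q$ is determined by this state, the random bits and $U$. So every bounded array $T$ computed from $Q$ and $U$ satisfies
$$\mathbb E\langle T,Y\rangle=\mathbb E\langle T,\bar Y\rangle .\tag{10}$$

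*Part 2: $s\gtrsim p\min(p,r/\varepsilon)$.*

This part adapts the indexing idea of [5] to correlation matrices. Let $c_1\le1/32$ be a small constant, and put
$$b=\lfloor c_1\min(p,k/\varepsilon)\rfloor,\qquad g=\lfloor p/(2b)\rfloor,\qquad v=p-bg .$$
For $c$ small, $b\ge6k$. Also $p\le4bg$ and $bg\le v\le3bg$.

Let $Y$ be a $b\times v$ matrix of independent signs. Let $\Gamma$ be the Gram matrix of the following $p$ unit vectors of $\mathbb R^b$: $g$ copies of each basis vector, and the columns of $Y/\sqrt b$.

Draw a uniform set $I$ of $k$ rows. Let $U$ consist of the columns of $Y$ and the copies of the basis vectors $e_i$, $i\in I$. Then $\Gamma_{UU}=A'A$, where $A=(F,\,Y/\sqrt b)$ and $FF'=g\operatorname{diag}(\mathbf 1_I)$.

For $c_1$ small, the standard bound on the singular values of a sign matrix [19] gives $\|YY'/v-\mathrm{Id}\|\le1/24$ with probability at least $0.99$. On this event, $AA'$ has $k$ eigenvalues within $g/8$ of $g+v/b$, and $b-k$ eigenvalues within $g/8$ of $v/b$. Its norm is at most $5g\le|O|$, and its last $b-k$ eigenvalues sum to more than $p/3$. So (8) holds.

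On the same event, both diagonal blocks of $A'A$ have norm at most $v/b+g/8$. Let $Q_{12}$ be the off-diagonal block of $Q_{UU}$, and let $T=FQ_{12}$. Then (9) gives
$$\frac2{\sqrt b}\langle T,Y\rangle\ge\frac34kg-2\varepsilon p\ge\frac{kg}2 .$$
This holds with probability at least $0.98$.

In all cases, $T$ is supported on the rows $I$ and $\|T\|_F\le\sqrt{gk}$, so $|\langle T,Y\rangle|\le\sqrt3\,kg\sqrt b$. By (10) and the Cauchy–Schwarz inequality,
$$0.2\,kg\sqrt b\le\mathbb E\langle T,\bar Y\rangle\le\sqrt{gk}\,\sqrt{2sk/b}.$$
Thus $s\gtrsim gb^2\gtrsim pb$.

*Part 3: a second family of streams.*

Let $\gamma=10^{-5}$ and $K_2=(32/\gamma)^2$. Let $m=\lceil K_1(r+\tau)\rceil$, with $K_1$ a large constant. Let $b$ be the largest multiple of $m$ not exceeding
$$\min\Big\{\frac p2,\ \frac{k^2}{120^2\varepsilon^2m}\Big\}.$$
For $c$ small, $p/2\ge(K_2+1)m$. If $b<K_2m$, it follows that $r+\tau\gtrsim r/\varepsilon$, and Part 2 already proves the theorem. So assume $b\ge K_2m$.

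Let $t=\lfloor p/(2b)\rfloor$, and let $Y=(Y^1,\dots,Y^t)$ consist of independent standard Gaussian $b\times b$ matrices. Put $\alpha=1/(3\sqrt b)$. Let $\Gamma$ be block diagonal, with blocks
$$\begin{pmatrix}\mathrm{Id}&\alpha Y^a\\ \alpha (Y^a)'&\mathrm{Id}\end{pmatrix},\qquad a=1,\dots,t .$$
A block is replaced by the identity if $\|Y^a\|>3\sqrt b$, and $\Gamma$ is the identity on any remaining variables.

Draw $a$ uniformly, then stratified samples $I$ and $J$ from the two halves of block $a$. Let $U=I\cup J$. The matrix $G=Y^a_{IJ}$ is a standard Gaussian $m\times m$ matrix.

For $K_1$ large, the following hold together with probability at least $0.99$:

(i) $\|Y^a\|\le3\sqrt b$;

(ii) the $k$ largest singular values of $G$ are at least $1.9\sqrt m$;

(iii) every submatrix of $G$ with at most $\gamma m$ rows, or at most $\gamma m$ columns, has norm at most $1.1\sqrt m$; if both conditions hold, its norm is at most $0.1\sqrt m$.

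Property (ii) follows from $k\le m/K_1$ and the Marchenko–Pastur law [20], by which the fraction of singular values above $1.9\sqrt m$ has a positive limit in probability. For (i) and (iii), a Gaussian $n_1\times n_2$ matrix has norm above $\sqrt{n_1}+\sqrt{n_2}+x$ with probability at most $2e^{-x^2/2}$. For (iii), take $x=0.05\sqrt m$ and a union bound over at most $3(e/\gamma)^{2\gamma m}$ submatrices.

Under (i), the eigenvalues of $\Gamma_{UU}$ are $1\pm\alpha\sigma_i(G)\in[0,2]$, so (8) holds. Moreover $4\varepsilon m/\alpha\le0.1k\sqrt m$. Therefore (9) and (ii) give
$$\langle2Q_{IJ},G\rangle\ge1.8\,k\sqrt m .\tag{11}$$

*Part 4: conclusion.*

Since $Q_{UU}\succeq0$ has trace at most $k$, every $m\times m$ matrix $H$ satisfies
$$|\langle2Q_{IJ},H\rangle|\le k\|H\| .\tag{12}$$

Call an index $i$ *heavy* if $Q_{ii}>k/(\gamma m)$, and *light* otherwise. There are at most $\gamma m$ heavy indices. Let $T$ be $2Q_{IJ}$ with its heavy rows and columns set to zero.

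The heavy–light and light–heavy blocks of $G$ share no row and no column. So by (iii), the part of $G$ involving a heavy index has norm at most $1.2\sqrt m$. By (11) and (12), $\langle T,G\rangle\ge0.6k\sqrt m$ with probability at least $0.98$.

In all cases, $\langle T,G\rangle\ge-k\|G\|$. For $m$ large, the integral of $\|G\|$ over an event of probability at most $0.02$ is at most $0.07\sqrt m$. Hence $\mathbb E\langle T,G\rangle\ge k\sqrt m/2$.

The entries of $T/2$ are inner products of vectors of squared norm at most $k/(\gamma m)$. Grothendieck's inequality, whose constant is less than 2 [19], gives
$$\langle T,\bar Y^a_{IJ}\rangle\le\frac{4k}{\gamma m}\,|\bar Y^a_{IJ}|_\square .$$
By Jensen's inequality, $\mathbb E\|\bar Y^a\|\le\mathbb E\|Y^a\|\le2\sqrt b$. By Part 1, $\mathbb E\|\bar Y^a\|_F^2\le2s/t$. So (10) and Lemma 12 yield
$$\frac\gamma8\le m^{-3/2}\,\mathbb E|\bar Y^a_{IJ}|_\square\le2\sqrt{\frac mb}+\frac4b\sqrt{\frac{2s}t}.$$
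The first term on the right is at most $\gamma/16$. Consequently
$$s\gtrsim tb^2\gtrsim pb\gtrsim p\min\Big\{p,\ \frac{r^2}{\varepsilon^2(r+\tau)}\Big\}.$$
Together with Part 2, this gives $s\gtrsim\mathcal M$. ■

**Corollary 13.** *Under the assumptions of Theorem 10 with $\tau\ge1$, consider integer streams whose length and entries are bounded by a sufficiently large fixed power of $p$. The least memory for $\mathcal P(r,\varepsilon,\tau)$ lies between $c\mathcal M$ and $O(\mathcal M\log^5p)$ bits.*

This follows from Theorem 6, Remark 9 and Theorem 10.

For example, take $r=2$, $\tau=1$ and $\varepsilon=p^{-1/2}$. If the variances are known beforehand, Frequent Directions uses $O(p^{3/2})$ numbers. If they are not, every algorithm needs $\Omega(p^2)$ bits. Keeping the whole running covariance matrix, as in [1], is then optimal up to the word length.

## 4 Conclusion

We have measured the cost of not knowing the metric in the PCA of an arbitrary data stream. For the worst-case spectral error under H1a,b,c there is none: a process that discards only matrices which are small in their own metric matches truncated batch PCA exactly. For the relative error in normed PCA, in the range of Corollary 13 and up to logarithms, the cost is a factor of at most $1/\varepsilon$. This factor is attained when the residual inertia is of order $r$ and $p\ge r/\varepsilon^2$, and it disappears once the residual inertia reaches $r/\varepsilon$.

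Three questions remain open here: whether the logarithmic factors of Theorem 6 can be removed, whether a deterministic algorithm can attain $\mathcal M$ when $\tau$ is much smaller than $p$, and what replaces $\mathcal M$ for block diagonal metrics.
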